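# An Analysis of Policy-Independent Laplacian Bases in MDPs: Excluded Minors and Iterated Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proto-value functions are Laplacian eigenvectors of the unweighted state graph of an MDP. This graph is the same for all exploring policies, so the basis may be built once and reused. We determine when such reuse is justified. For every infinite family of bounded-degree graphs closed under topological minors, the worst-case error over policies and rewards either does not vanish as the horizon $H$ grows, or has exact order $1/\log\cdots\log H$. The number of logarithms is the depth of the shallowest double tree that the family excludes as a minor. The same rate gives the number of vectors per state in the best policy-independent basis. Trees have one logarithm, and mazes in a corridor of width $w$ have $\lceil w/2\rceil$. In an open $N\times N$ room, every policy-independent basis needs $\Omega(N^2)$ vectors up to exponentially long horizons, even for policies close to the random one.

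## 1 Introduction

Large Markov Decision Processes (MDPs) are often solved by approximating the value function in the span of a few basis vectors. The guarantees for approximate policy iteration depend on the largest approximation error among the policies that it visits [Munos, 2003]. A basis that is constructed only once must therefore serve many policies.

The Laplacian method of [Mahadevan, 2005] constructs such a basis from a graph that records only which transitions are possible. Petrik [2007] pointed out that this adjacency matrix is poorly motivated and difficult to analyze, and studied the actual transition matrix instead. We ask what is lost by discarding the probabilities: *on which graphs does adjacency alone give a good basis for all policies, and how good is it?*

Let $G=(V,E)$ be a connected graph on $n$ states with degrees at most $\Delta$, where $\Delta\ge3$. Fix $0<p<1/\Delta$. A transition matrix $P$ is *exploring* if $P(x,y)\ge p$ for adjacent states and $P(x,y)=0$ for distinct nonadjacent states. The $\epsilon$-greedy policies in a grid world are an example. We do not assume that $P$ is reversible.

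The discount is $\gamma$, the horizon is $H=1/(1-\gamma)\ge2$, and the reward is $r\in[0,1]^V$. We use the normalized value function $u=(1-\gamma)(I-\gamma P)^{-1}r$. It satisfies

$$0\le u\le1,\qquad |u-Pu|=|r-Pu|/H\le 1/H. \tag{1.1}$$

We write $\|\cdot\|$ for the Euclidean norm and $\log^{(s)}$ for the $s$-fold iterated logarithm. Positive constants $c,C$ may change from line to line. They may depend on fixed parameters such as $\Delta$ and $p$, but not on $G,P,r$ or $H$.

The answer is determined by an index $s\in\{1,2,\dots,\infty\}$ of the graph family. With a small fixed fraction of the eigenvectors, the worst-case mean squared error is $\Theta(1/\log^{(s)}H)$ when $s$ is finite. When $s=\infty$, it stays bounded away from zero, and no other policy-independent basis avoids this.

Section 2 reviews the Laplacian method and earlier analyses. Section 3 defines the index and develops the main estimates. Section 4 proves the matching bounds, and Section 5 treats corridors and rooms.

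## 2 Proto-Value Functions

Let $L$ be the combinatorial Laplacian of $G$, so that
$$u^\top Lu=\sum_{xy\in E}(u(x)-u(y))^2 .$$
This squared Sobolev seminorm is the usual measure of smoothness. Let $0=\mu_1\le\dots\le\mu_n\le2\Delta$ be the eigenvalues of $L$, and let $\Pi_k$ project on the first $k$ eigenvectors. For $k<n$,

$$\|u-\Pi_ku\|^2\le u^\top Lu/\mu_{k+1}. \tag{2.1}$$

The random policy has $P=I-L/\Delta$ when blocked moves leave the state unchanged. Multiplying $\gamma(I-P)u=(r-u)/H$ by $u^\top$ then gives

$$u^\top Lu\le \Delta n/(2H). \tag{2.2}$$

For this policy, a long horizon thus makes the value function smooth for every reward and every graph.

Earlier bounds on the projection error also tie the basis to the evaluated policy. Petrik [2007] uses eigenvectors and Krylov vectors of $P$. Giorgi *et al.* [2026] allow nonreversible chains in the average-reward setting, but both their Laplacian and their norm are defined by $P$ and its stationary distribution. Chandrasekar and Machado [2026] bound a different error, the one caused by projecting the reward. Bellemare *et al.* [2019] pose the choice of one basis for all policies as an optimization problem. Madjiheurem and Toni [2019] observe experimentally that smoothness deteriorates on an estimated, unweighted graph. We know of no earlier result that determines the smoothing uniformly over policies.

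Our lower bounds use an idea from random walks in random environments. Bramson *et al.* [2006] trap a walk near one of two disjoint trees by surrounding the trees with insulation of growing thickness. Related planar constructions are due to Häggström and Mester [2009] and Heil [2013]. Theorem 5.2 is a finite, quantitative adaptation of this idea. Our main contribution is a converse, that such pairs of trees are the only obstacle to smoothing, together with the exact rates.

## 3 Analysis

### 3.1 Double Trees

A *model* of a graph $F$ in $G$ assigns disjoint connected *branch sets* to the vertices of $F$, with an edge between two sets whenever the corresponding vertices are adjacent. If a model exists, $F$ is a *minor* of $G$. We use one theorem about minors: for each $F$ there is a constant $d$ such that every simple graph with no $F$ minor has at most $d$ times as many edges as vertices [Mader, 1967].

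For $m\ge2$, we define the *double tree* $DT(j,m)$, which has an upper and a lower terminal. The graph $DT(0,m)$ is a path with $m$ edges between its terminals. To form $DT(j,m)$, take $m$ copies of $DT(j-1,m)$. Identify their upper terminals into an upper *hub* and their lower terminals into a lower hub. Attach to each hub a new path with $m$ edges, called a *lead*. The free ends of the leads are the new terminals.

Let $\mathcal G$ be an infinite family of connected graphs with degrees at most $\Delta$. Its *index* is the least $s$ such that, for some $m$, no member has a $DT(s,m)$ minor. The index is $\infty$ if there is no such $s$. It is at least 1, because the members contain arbitrarily long paths.

The family is *closed* if it is preserved by taking connected subgraphs and by contracting edges that have an end of degree two. The connected graphs of degree at most $\Delta$ in any minor-closed class form a closed family. Trees and outerplanar graphs have index 1, since $DT(1,3)$ has a $K_{2,3}$ minor. Series-parallel graphs and planar graphs have index $\infty$.

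### 3.2 Steep Edges

The *gradient* of an edge $xy$ is $|u(x)-u(y)|$. The edge *crosses* a level $b$ if exactly one end has $u>b$. For $0\le a\le b$, put $V^+=\{u>b\}$ and $V^-=\{u\le a\}$. A *bridge* is a path from $V^+$ to $V^-$ whose interior avoids both sets. It is *$\varepsilon$-steep* if its first and last edges have gradient at least $\varepsilon$.

The next lemma shows that too many steep bridges force a double tree.

**Lemma 3.1.** *Fix $s\ge1$ and $m\ge2$. There are $c,C$ such that the following holds for large $H$, with $T=\lfloor c\log^{(s)}H\rfloor$. Suppose that $G$ has no $DT(s,m)$ minor, $P$ is exploring, and $e^{-T}\le\varepsilon\le1$. Put $\lambda=1+\log(1/\varepsilon)$.*

*(i) Each level is crossed by at most $C\lambda n/T$ edges of gradient at least $\varepsilon$.*

*(ii) For any $a\le b$, a family of vertex-disjoint $\varepsilon$-steep bridges, each with at least $m$ edges, has at most $Cn/T$ members.*

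*Proof.* Let $M$ be the family to be counted. In case (i), its members are one-edge bridges with $a=b$. In both cases, distinct members have distinct first edges and distinct last edges. Put $q=p/2$, $B=\lceil33\Delta/q\rceil$, and
$$\ell_0=0,\qquad \ell_1=T,\qquad \ell_j=T^2B^{\ell_{j-1}}\quad(2\le j\le s).$$
For a large constant $C_0\ge1+2\log(1/q)$, we have $C_0\ell_j\le\exp(C_0\ell_{j-1})$ for $j\ge2$. Taking $c=1/C_0$ gives $C_0\ell_s\le\log H$, and hence
$$\varepsilon q^{2\ell_s}\ge1/H. \tag{3.1}$$
We may also assume that $T\ge m$.

*Ascents.* If $x$ has a neighbor of higher value, let $f(x)$ be a fixed neighbor of highest value. The *ascent* of $x$ is the maximal path $x,f(x),f^2(x),\dots$. Descents are defined symmetrically, and every statement about ascents below has a counterpart for descents.

Suppose that $x$ has a neighbor that is lower by $g\ge1/(qH)$. Let $g'$ be the largest increase from $x$ to a neighbor, or zero if there is none. By (1.1), $-1/H\le Pu(x)-u(x)\le g'-pg$. Thus $f(x)$ exists and $u(f(x))-u(x)\ge qg$.

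For $e\in M$, let $x_0,x_1,\dots$ be the ascent of its upper end. Let $g_0$ be the gradient of its first edge, and put $g_i=u(x_i)-u(x_{i-1})$. By (3.1) and induction, $x_i$ exists and
$$g_i\ge qg_{i-1}\qquad(1\le i\le2\ell_s). \tag{3.2}$$
For $1\le\ell\le2\ell_s$, call $x_0,\dots,x_{\ell-1}$ the upper *$\ell$-stub* of $e$. The lower stub is taken from the descent of its lower end. Two members *$\ell$-conflict* if the ascent or descent of one meets an $\ell$-stub of the other.

*Step 1: every $M'\subseteq M$ has at least $|M'|/(\lambda B^\ell)$ members with no $\ell$-conflicts among them.*

The function $h=u-b+\varepsilon$ lies in $[\varepsilon,2]$ on $V^+$ and increases along ascents. If $z=x_i$ is in an upper $\ell$-stub, then (3.2) gives
$$h(z)\le\varepsilon+g_0+\dots+g_i\le3q^{-\ell}g_{i+1}.$$
Hence $h(f(z))\ge(1+q^\ell/3)h(z)$. An ascent in $V^+$ therefore contains at most $4\lambda q^{-\ell}$ vertices of upper $\ell$-stubs. Each vertex is in the stubs of at most $\Delta+\dots+\Delta^\ell\le2\Delta^\ell$ members.

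It follows that the ascent and descent of one member meet the stubs of at most $16\lambda(\Delta/q)^\ell$ members. The conflict graph on $M'$ has average degree at most twice this number. Turán's bound on independent sets gives the claim.

*Step 2: for $1\le\ell\le\ell_s$, the family $M$ splits into at most $dn/\ell$ classes, in each of which the upper $\ell$-stubs share a vertex $z^+$ and the lower $\ell$-stubs share a vertex $z^-$.*

Classify the vertices of $V^+$ by the length of their ascent modulo $\ell$, and let $Z^+$ be a smallest residue class. Each upper $\ell$-stub contains exactly one vertex of $Z^+$. For $z\in Z^+$, the vertices of $V^+$ whose ascent first meets $Z^+$ at $z$ form a connected set, and these sets are disjoint. Define $Z^-$ and its sets in the same way.

Contract all these sets, and shorten each member of $M$ to an edge. This gives a simple minor of $G$ with $|Z^+|+|Z^-|\le n/\ell$ vertices. By Mader's theorem it has at most $dn/\ell$ edges. Group the members by the edge that they become.

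*Step 3: large classes produce double trees.*

Define the *$\ell$-region* of $e$ to consist of:

- the vertices of $V^+$ whose ascent passes through the end of its upper $\ell$-stub;
- the vertices of $V^-$ whose descent passes through the end of its lower $\ell$-stub;
- the members of $M$ that join these two sets.

If two members do not $\ell$-conflict, their regions are disjoint, since otherwise one stub end would lie on the ascent or descent of the other. Also, the ascent and descent of each avoid the region of the other.

Call $e$ *$j$-good* if its $(\ell_j+m)$-region contains a model of $DT(j,m)$ whose terminal branch sets contain the respective ends of its $(\ell_j+m)$-stubs. In case (i) every member is 0-good, because its two $m$-stubs form a path with $2m-1$ edges.

Suppose that a class at scale $\ell_j$ contains $m$ members that are $(j-1)$-good and have no $(\ell_{j-1}+m)$-conflicts. Their models are disjoint. The vertex $z^+$ lies on all their ascents, so it lies beyond each of their $(\ell_{j-1}+m)$-stubs. The ascents from the stub ends to $z^+$ form a connected set that meets the models only at the stub ends. Merge this set with the upper terminal branch sets to obtain an upper hub. Obtain a lower hub in the same way.

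For any $e$ in the class, the ascent from $z^+$ to the end of its upper $(\ell_j+m)$-stub has at least $m$ edges. Its vertices after $z^+$ are higher than all those already used, so it supplies the upper lead. The descent supplies the lower lead. Thus every member of the class is $j$-good.

In case (ii) with $j=1$, any $m$ members of a class suffice for this conclusion. Their ascents to $z^+$ and descents to $z^-$ form the hubs, and the bridges themselves supply the $m$ long paths.

*Step 4: counting.*

Let $N_j$ be the number of members that are not $j$-good. Steps 1–3 give $N_1\le dm\lambda B^mn/T$ in case (i), and $N_1\le dmn/T$ in case (ii). For $j\ge2$, a class with a member that is not $j$-good has fewer than $m\lambda B^{\ell_{j-1}+m}$ members that are $(j-1)$-good. Since $\lambda\le2T$,
$$N_j\le N_{j-1}+\frac{dn}{\ell_j}\,m\lambda B^{\ell_{j-1}+m}\le N_{j-1}+\frac{Cn}{T}.$$
No member is $s$-good, so $|M|=N_s$. □

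### 3.3 Policies with Rough Values

We now describe the policies used in the lower bounds. Put $\kappa=(p\Delta)^{-1/2}>1$. Let $\psi:V\to\mathbb Z$ change by at most 1 along each edge. Write $\varphi=|\psi|$, and let $\chi$ be the indicator of $\{\psi>0\}$.

Give each state $\Delta$ actions, one leading to each neighbor and the rest staying in place. The softmax policy $P_\psi$ chooses an action with probability proportional to $\kappa^{\varphi(y)}$, where $y$ is its successor. Each action has probability at least $\kappa^{-2}/\Delta=p$, so $P_\psi$ is exploring.

This chain is reversible, with conductances $\kappa^{\varphi(x)+\varphi(y)}$ and vertex weights $\pi(x)$ within a factor $\kappa$ of $\Delta\kappa^{2\varphi(x)}$. The Bellman equation therefore says that $u$ minimizes, over $g\in\mathbb R^V$,
$$\gamma\sum_{xy\in E}\kappa^{\varphi(x)+\varphi(y)}(g(x)-g(y))^2+\frac1H\sum_x\pi(x)(g(x)-r(x))^2 .$$
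An edge on which $\chi$ changes has conductance $\kappa$. Comparing $u$ with $g=\chi$ and using $(u-\chi)^2\le2(u-r)^2+2(r-\chi)^2$, we obtain

$$\sum_{xy\in E}\kappa^{\varphi(x)+\varphi(y)}(u(x)-u(y))^2+\frac1H\sum_x\kappa^{2\varphi(x)}(u(x)-\chi(x))^2\le CQ, \tag{3.3}$$

where
$$Q=\chi^\top L\chi+\frac1H\sum_x\kappa^{2\varphi(x)}(r(x)-\chi(x))^2 .$$

Suppose that for each $0\le j\le J$ we have disjoint vertex sets of size at most $n_j$, called *$j$-modules*. Let $t_0,\dots,t_{J+1}\ge1$. A vertex $x$ is *drained* with sign $\sigma\in\{\pm1\}$ if there are consecutive paths $\Gamma_0,\dots,\Gamma_J$, starting at $x$, such that:

- $x$ and $\Gamma_j$ lie in a common $j$-module;
- $\sigma\psi\ge t_j$ on $\Gamma_j$;
- $\sigma\psi\ge t_{J+1}$ at the end of $\Gamma_J$.

**Lemma 3.2.** *The value function of $P_\psi$ satisfies*
$$\sum_{x\text{ drained}}(u(x)-\chi(x))^2\le C\rho^2Q,\qquad \rho=\sum_{j=0}^Jn_j\kappa^{-t_j}+\sqrt{Hn_J}\,\kappa^{-t_{J+1}}.$$

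*Proof.* Let $z$ be the end of $\Gamma_J$. Since $\chi(z)=\chi(x)$, the error at $x$ is at most the error at $z$ plus the variations of $u$ along the paths $\Gamma_j$.

By Cauchy–Schwarz, the squared variation along $\Gamma_j$ is at most $n_j\kappa^{-2t_j}$ times the part of the first sum in (3.3) that lies inside its module. Summing over $x$ gives at most $Cn_j^2\kappa^{-2t_j}Q$. Each $z$ serves at most $n_J$ vertices, so the squared errors at the ends sum to at most $CHn_J\kappa^{-2t_{J+1}}Q$. The triangle inequality in $\ell^2$ completes the proof. □

If the signs can be chosen independently, then no small subspace fits all the resulting value functions.

**Lemma 3.3.** *Let $X$ be the union of disjoint blocks $X_1,\dots,X_K$ of $\tau$ vertices each. For $\sigma\in\{\pm1\}^K$, let $\chi_\sigma$ indicate the union of the blocks with $\sigma_i=1$. Suppose that vectors $u_\sigma$ satisfy $\sum_{x\in X}(u_\sigma(x)-\chi_\sigma(x))^2\le K\tau/16$. Then every subspace $U$ of dimension at most $K/2$ has $\operatorname{dist}(u_\sigma,U)^2\ge K\tau/100$ for some $\sigma$.*

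*Proof.* Restrict all vectors to $X$, and let $\Pi$ project on the restriction of $U$. For uniformly random $\sigma$, Bessel's inequality gives
$$\mathbb E\|(I-\Pi)\chi_\sigma\|^2\ge\frac14\sum_i\|(I-\Pi)\mathbf 1_{X_i}\|^2\ge\frac{\tau(K-\dim U)}4\ge\frac{K\tau}8 .$$
The claim follows from $1/\sqrt8-1/4>1/10$. □

## 4 Approximation Bounds

We measure a family $\mathcal G$ in three ways. The worst-case roughness and the worst-case error of the Laplacian method are
$$\mathrm{Sob}(H)=\sup\frac{u^\top Lu}{n},\qquad \mathrm{Err}_\alpha(H)=\sup\frac{\|u-\Pi_{\lceil\alpha n\rceil}u\|^2}{n}.$$
The suprema are over $G\in\mathcal G$, exploring $P$, and rewards $r$.

The third quantity allows an arbitrary basis. Let $\mathrm{Dim}_\eta(H)$ be the infimum of those $\beta\ge0$ for which every $G\in\mathcal G$ has a subspace $U$ of dimension at most $1+\beta n$ such that $\operatorname{dist}(u,U)^2\le\eta n$ for all exploring $P$ and all $r$.

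**Theorem 4.1.** *Let $\mathcal G$ be a closed family of index $s$, and fix sufficiently small $\alpha,\eta>0$. As $H\to\infty$, each of $\mathrm{Sob}(H)$, $\mathrm{Err}_\alpha(H)$ and $\mathrm{Dim}_\eta(H)$ is*
$$\Theta\!\left(\frac1{\log^{(s)}H}\right)\ \text{ if } s<\infty,\qquad\qquad \Theta(1)\ \text{ if } s=\infty .$$
*The upper bounds hold for all fixed $\alpha,\eta\in(0,1)$ and do not require the family to be closed.*

*Proof of the upper bounds.* These are trivial for $s=\infty$. Otherwise, let $DT(s,m)$ be excluded and take $T$ from Lemma 3.1.

*Roughness.* Let $N(b,\varepsilon)$ count the edges of gradient at least $\varepsilon$ that cross $b$. By Lemma 3.1(i),
$$u^\top Lu=\int_0^1\!\!\int_0^1N(b,\varepsilon)\,db\,d\varepsilon\le\Delta ne^{-T}+\frac{Cn}T\int_0^1\Big(1+\log\frac1\varepsilon\Big)d\varepsilon\le\frac{Cn}T. \tag{4.1}$$

*Laplacian error.* For an integer $\ell\ge1$, partition $V$ into at most $\max(1,n/\ell)$ connected clusters of size at most $2\Delta\ell$. To do so, repeatedly cut from a rooted spanning tree a minimal descendant subtree with at least $\ell$ vertices, and add the remainder to the last piece. If $n<\ell$, use one cluster.

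By Cauchy–Schwarz along paths, a vector $g$ with mean zero on every cluster has $\|g\|^2\le(2\Delta\ell)^2g^\top Lg$. Take $\ell=\lceil1/\alpha\rceil$ and $k=\lceil\alpha n\rceil$. If $k<n$, the min-max principle gives $\mu_{k+1}\ge(2\Delta\ell)^{-2}$. By (2.1), $\mathrm{Err}_\alpha\le16\Delta^2\alpha^{-2}\,\mathrm{Sob}$.

*Basis size.* Use the indicators of clusters with $2\Delta\ell\le T$. Put $\omega=\sqrt{\eta/2}$, and call a cluster *bad* if $u$ varies on it by more than $\omega$. By (4.1), at most $Cn/T$ clusters contain an edge of gradient at least $\omega/(2m)$.

Consider any other bad cluster. Choose $a$ uniformly in $[0,1]$, and put $b=a+\omega/2$ and $\varepsilon=\omega/(8\Delta T)$. For large $H$ we have $\varepsilon\ge e^{-T}$. The cluster meets both $V^+$ and $V^-$ with probability at least $\omega/2$. The probability that one of its edges of gradient below $\varepsilon$ crosses $a$ or $b$ is at most $2\Delta T\varepsilon=\omega/4$. Thus, with probability at least $\omega/4$, the cluster contains an $\varepsilon$-steep bridge. This bridge has at least $m$ edges, because all its gradients are below $\omega/(2m)$.

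Some choice of $a$ works for at least a fraction $\omega/4$ of these clusters. Lemma 3.1(ii) now bounds the number of bad clusters by $Cn/T$, with $C$ independent of $\ell$. The squared error is at most $\omega^2n+2\Delta\ell\,Cn/T$. This is at most $\eta n$ for $\ell=\lfloor cT\rfloor$ with $c$ small. Hence $\mathrm{Dim}_\eta\le C/T$.

*Proof of the lower bounds.* Let $T$ now be a large integer, to be chosen below, and put
$$t_0=t_1=T,\qquad t_{j+1}=\lceil\kappa^{t_j/8}\rceil\ge t_j^2\quad(j\ge1).$$

*The graphs.* A 0-module is a path with vertices $0,\dots,5T$, running from its lower to its upper terminal. Its *block* consists of the vertices $2T+1,\dots,3T$. For $j\ge1$, a $j$-module consists of:

- $t_{j+1}$ disjoint $(j-1)$-modules;
- an upper tree joining their upper terminals, and a lower tree joining their lower terminals;
- a lead with $t_{j+1}$ edges attached to each tree, whose free end is the new terminal.

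These parts are otherwise disjoint. We require that every $j$-module have at most $n_j=At_1t_2\cdots t_{j+1}$ vertices, for a constant $A$.

We claim that $\mathcal G$ contains a $J$-module with $A=6$ whenever $J<s$. Consider the $J$-module in which each tree is a star with the lead at its center. It is a minor of $DT(J,m)$ for large $m$, and so of some member of $\mathcal G$. Take a minimal subgraph containing a model, and contract all edges inside branch sets that have an end of degree two. The result is in $\mathcal G$.

A branch set with more than one vertex is now a tree whose vertices all have degree at least three in the graph. If $k$ edges leave it, it has at most $k-2$ vertices. Thus only the centers of the stars are expanded, each to fewer than $t_{j+1}$ vertices. The largest size $\nu_j$ of a $j$-module satisfies $\nu_j\le t_{j+1}(\nu_{j-1}+4)$. This gives $\nu_j\le(5T+9)t_2\cdots t_{j+1}$, which proves the claim.

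For $J\ge1$, let $G$ be this module. For $J=0$, let $G$ be the path formed by $T$ copies of the 0-module, with like terminals of consecutive copies joined by an edge. In both cases, the number $K$ of blocks satisfies $K\ge T$ and $n\le ATK$.

We choose the parameters so that
$$\kappa^{t_{J+1}}\ge H. \tag{4.2}$$
If $s=\infty$, keep $T$ a large constant and take $J$ large. If $s<\infty$, take $J=s-1$. For a small constant $c$ and large $T$, we have $ct_{j+1}\ge\exp(ct_j)$ for $j\ge1$. Hence $T=\lceil c^{-1}\log^{(s)}H\rceil$ gives (4.2). It remains to bound all three quantities below by $c/T$.

*The policies.* Assign a sign to each block. On a 0-module with positive sign, set $\psi(i)=\min(i-T,T)$. With negative sign, set $\psi(i)=\max(-T,i-4T)$. On the upper and lower trees of a $j$-module, set $\psi=\pm t_j$. Along the leads, let $|\psi|$ grow with slope one until it reaches $t_{j+1}$, and then stay constant.

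Take $P=P_\psi$ and $r=\chi$, so that $Q=K$. Every vertex of a 0-module with $|\psi|=T$ is drained through the successive terminals of its sign. Since $t_{j+1}\ge t_j^2$ for $j\geq1$, we have $n_j\le At_{j+1}^2$. By (4.2),
$$\rho\le AT\kappa^{-T}+4A\sum_{j\ge1}\kappa^{-3t_j/4}+\sqrt A\,t_{J+1}\kappa^{-t_{J+1}/2}.$$
This tends to zero as $T\to\infty$, uniformly in $J$. For large $T$, Lemma 3.2 gives
$$\sum_{x\text{ drained}}(u(x)-\chi(x))^2\le K/16. \tag{4.3}$$

*Basis size.* By Lemma 3.3, every subspace of dimension at most $K/2$ has squared error at least $KT/100\ge n/(100A)$ for some choice of signs. For $\eta<1/(100A)$, this gives
$$\mathrm{Dim}_\eta\ge(K/2-1)/n\ge1/(4AT).$$

*Roughness.* Make all signs positive. In a 0-module, write $\delta_i=u(T+i+1)-u(T+i)$ for $-T\le i<T$. The vertices $0$ and $2T$ are drained with opposite signs. By (4.3), at most $K/2$ modules have $\sum_i\delta_i<1/2$. By (3.3) and Markov's inequality, all but $K/4$ modules satisfy $|\delta_i|\le C\kappa^{-|i|}$ for every $i$.

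At least $K/4$ modules therefore satisfy both this decay bound and $\sum_i\delta_i\ge1/2$. Choose a constant $i_0$ with $\sum_{|i|>i_0}C\kappa^{-|i|}\le1/4$. In each such module, some $\delta_i$ with $|i|\le i_0$ is at least $c_0=1/(8i_0+4)$. For a larger constant $i_1$ we have $|\delta_{i_1}|\le c_0/2$, and we may assume that $T>i_1$. Hence some difference $|\delta_i-\delta_{i-1}|=|Lu(T+i)|$ is at least $c_0/(4i_1)$. Together with (3.3), this gives
$$\|Lu\|^2\ge c_1K,\qquad u^\top Lu\le C_1K, \tag{4.4}$$
where $c_1,C_1$ do not depend on $T$ or $J$. In particular, $u^\top Lu\ge\|Lu\|^2/(2\Delta)\ge cn/T$.

*Laplacian error.* Put $\ell=\lceil4C_1/c_1\rceil$. For large $T$, the blocks contain at least $KT/(4\ell)\ge n/(4A\ell)$ disjoint, mutually nonadjacent paths of $\ell$ vertices. The Rayleigh quotient of $L$ is $2/\ell$ on the span of their indicators. If $\alpha\le1/(4A\ell)$ and $k=\lceil\alpha n\rceil$, it follows that $\mu_k\le c_1/(2C_1)$. By (4.4),
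$$c_1K\le\|Lu\|^2\le\mu_k\,u^\top Lu+4\Delta^2\|u-\Pi_ku\|^2\le\frac{c_1K}2+4\Delta^2\|u-\Pi_ku\|^2 .$$
Thus $\|u-\Pi_ku\|^2\ge cn/T$. □

The theorem shows that the rate $1/H$ in (2.2) never holds for all exploring policies. The best possible rate is $1/\log H$, and no closed family has a rate strictly between two consecutive iterated logarithms. The lower bounds use reversible chains, while the upper bounds allow arbitrary ones. The loss is therefore caused by drift, and nonreversibility adds nothing to its order.

## 5 Grid Worlds

In this section $\Delta=4$, and $p<1/4$ is arbitrary. The matrices $P_\psi$ are then policies of the usual four-action grid world. When $p$ is near $1/4$, they are close to the random policy in every state.

A *maze of width $w$* is a finite connected subgraph of the grid $\mathbb Z\times\{1,\dots,w\}$. Its missing edges are walls.

**Theorem 5.1.** *For mazes of width $w$ and sufficiently small fixed $\alpha,\eta$, each of $\mathrm{Sob}(H)$, $\mathrm{Err}_\alpha(H)$ and $\mathrm{Dim}_\eta(H)$ is $\Theta(1/\log^{(\lceil w/2\rceil)}H)$.*

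*Proof.* Let $m=4w+1$. We show that any model of $DT(j,m)$ with its terminals deleted meets some column in at least $2j+1$ vertices. This is clear for $j=0$.

For $j\ge1$, the branch set of each hub occupies an interval of columns. The $m$ submodels between the hubs are disjoint, connected, and adjacent to both hubs. A submodel that is not contained in both intervals must meet one of the at most four columns bordering them. At most $4w$ submodels can do so. A remaining one has a column with at least $2j-1$ of its vertices, and both hubs also meet that column. Thus $DT(\lceil w/2\rceil,m)$ is excluded, which gives the upper bounds.

The lower bounds in Theorem 4.1 used closedness only to find the modules, and a $j$-module fits in $2j+1$ rows. Place a 0-module in one row. For $j\ge1$, place the $(j-1)$-modules side by side, and add one row above and one below. Join their terminals to these rows by vertical edges, and extend both rows by $t_{j+1}$ edges to form the leads.

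The number $k_j$ of columns satisfies $k_0=5T+1$ and $k_j=t_{j+1}(k_{j-1}+1)$. The size requirement therefore holds with $A=6w$, and we take $J=\lceil w/2\rceil-1$. □

For an open room, such as either half of the two-room problem used in [Mahadevan, 2005; Petrik, 2007], the failure needs no interior walls.

**Theorem 5.2.** *There are $c,C$, depending only on $p$, with the following property. Let $G$ be a finite connected subgraph of $\mathbb Z^2$ containing a full $N\times N$ grid, where $N\ge C$, and let $2\le H\le e^{cN}$. For every subspace $U$ of dimension at most $cN^2$, some exploring policy and some reward satisfy*
$$\operatorname{dist}(u,U)^2\ge cN^2 .$$
*If also $H\ge N^C$, the reward may be fixed before $U$ is chosen, as the indicator of one $\ell^1$ ball.*

*Proof.* Distances between cells are $\ell^1$ distances. Let $T$ be a large constant integer, and let $J\ge1$ be maximal with $69\cdot2^JT\le N$. Put $t_j=(j+1)T$ for $j\le J$, and $t_{J+1}=2^JT>N/138$. This sequence is nondecreasing.

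*The channels.* In its own coordinates, a $j$-module is the square $[-R_j,R_j]^2$, with positive terminal $(0,R_j)$ and negative terminal $(0,-R_j)$. Put $R_0=2t_1$. Each 0-module is assigned a sign. Its *channel*, of level 0, is the segment from its center to the terminal of that sign.

For $j\ge1$, write $R=R_{j-1}$, $D=2t_{j+1}$ and $b=R+D$, and put $R_j=2b+D$. Place four $(j-1)$-modules, the *children*, with centers $(\pm b,\pm b)$. Rotate them so that their negative terminals are $(\pm D,\pm b)$ and their positive terminals are $(\pm(b+R),\pm b)$. The negative channel of level $j$ is
$$\big([-D,D]\times\{\pm b\}\big)\cup\big(\{0\}\times[-R_j,b]\big).$$
The positive channel is
$$\big(\{x:b+R\le|x|\le2b\}\times\{\pm b\}\big)\cup\big(\{\pm2b\}\times[-b,2b]\big)\cup\big([-2b,2b]\times\{2b\}\big)\cup\big(\{0\}\times[2b,R_j]\big).$$
Each channel connects the children's terminals of its sign to the new terminal of that sign.

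The recursion $R_j=2R_{j-1}+6t_{j+1}$ gives $R_j\le34\cdot2^jT$, so a $J$-module fits in the room. We regard its two terminals as channels of level $J+1$.

*Separation.* The coordinates show the following.

1. A terminal of a $j$-module is at distance at least $2t_{j+1}$ from every channel of opposite sign in that module.
2. For $j\ge1$, its own two channels are at distance at least $R\ge2t_j$, and distinct children are at distance at least $2D$.
3. Given a child and a point on a channel of level $j$, either their distance is at least $D$, or the point lies on the outward perpendicular at the child's terminal of the same sign. In the latter case it is no closer to any cell of the child than that terminal is.

Consider two points on channels of opposite signs and levels $i,j$. Applying these facts to the smallest module containing both points and to its children shows that their distance is at least $2t_{\max(i,j)}\ge t_i+t_j$.

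*The policy.* Following the insulation in [Bramson *et al.*, 2006], define
$$\psi(x)=\max\{t_j-|x-z|_1:\ 0\le j\le J+1,\ z\text{ on a positive channel of level }j\}.$$
This function changes by at most 1 along edges. It is at least $t_j$ on positive channels of level $j$ and, by the separation, at most $-t_j$ on negative ones. The centers of the $K=4^J\ge(N/(138T))^2$ smallest modules are therefore drained with their assigned signs.

The set $\{\psi>0\}$ lies within distance $N$ of the room, so it has at most $9N^2$ cells. For $r=\chi$, this gives $Q\le36N^2$.

Alternatively, let $r$ indicate the open ball of radius $t_{J+1}$ around the positive terminal of the $J$-module. This reward does not depend on the signs, and it differs from $\chi$ only where $0<\psi\le t_J$. Since $\kappa^{2t_J}\le N^C$, we get $Q\le45N^2$ whenever $H\ge N^C$.

Finally,
$$\rho\le\sum_{j\ge0}(69\cdot2^jT)^2\kappa^{-(j+1)T}+\sqrt H\,N\kappa^{-N/138}.$$
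The first term is $o(1/T)$ as $T\to\infty$. For $H\le\kappa^{N/138}$, the second tends to zero as $N\to\infty$. Choosing first $T$ and then $N$ large makes the bound of Lemma 3.2 at most $K/16$. Lemma 3.3 with $\tau=1$ completes the proof. □

The range of horizons is optimal up to the constant in the exponent. Put $g=\max u-u$. For adjacent $x,y$, (1.1) gives $pg(y)\le Pg(x)\le g(x)+1/H$. Starting from a maximum of $u$, we obtain $g\le2p^{-\operatorname{diam}G}/H$. On the $N\times N$ grid, the constant vector alone therefore suffices once $H\gg p^{-2N}$.

## 6 Discussion

We determined how well the adjacency structure of an MDP can replace its transition probabilities in basis construction. For closed families, a long horizon smooths the value functions of all exploring policies exactly when some double tree is excluded. The depth of that tree fixes both the error of the Laplacian method and the size of the best policy-independent basis.

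The results give a precise basis for the doubt about the adjacency matrix raised in [Petrik, 2007]. That paper explained the method's success by the similarity between the evaluated policy and the random walk. Theorem 5.2 shows that closeness of the action probabilities is not enough. In a large open room, any fixed small deviation can leave an error that persists up to exponentially long horizons. The lower bounds do not apply to bases that are rebuilt from the current transition matrix, such as Krylov bases.

Our bounds are worst-case and asymptotic. We did not optimize the constants, and those in the lower bounds deteriorate as $p$ approaches $1/\Delta$. The policies that attain them may serve as initial policies, but we have not shown that policy improvement produces them. It remains open whether the policies reached by policy iteration from the random policy have smoother value functions.
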